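# Randomized Pricing of Capped-Chain Barter Exchanges in $O^*(1.95^K)$ Time, Given Subexponential TSP

Claude

*Autonomous unpublished manuscript*

## Abstract

Kidney exchanges are often cleared by branch and price, which repeatedly asks for a positive price cycle of length at most $L$ or chain of length at most $K$. Plaut et al. [2016a] proposed a polynomial-time method for this *pricing problem*. They later showed that the method can miss chains and that the problem is NP-complete. For arbitrary weights, the best known bound in terms of the chain cap is $O^*(2^{K+o(K)})$. We give a randomized pricing algorithm with one-sided error that runs in $O^*(1.95^K)$ time, for all caps and all rational weights and dual values written in binary. It takes as given the subexponential-time algorithm for the asymmetric traveling salesman problem (TSP) from two recent preprints. Under the same premise, we find a minimum-weight path with $k$ edges in a directed graph in randomized time $O^*(1.95^k)$. The hidden constants are very large, so the contribution is theoretical.

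## 1 Introduction

A patient with kidney failure often has a friend or relative who would donate but is medically incompatible. Kidney exchange (Roth, Sönmez, and Ünver 2004) pools such pairs so that they can trade donors, either around short cycles or along chains that begin with an altruist. Choosing the best set of trades is NP-hard, and a standard exact approach is branch and price (Abraham, Blum, and Sandholm 2007). Its inner loop must find a cycle or chain that improves the current linear program, or conclude that there is none.

Plaut, Dickerson, and Sandholm (2016a), repairing a method of Glorie et al. (2014), gave an $O(|V||E|K^2)$ algorithm for this task. Their Theorem 2 asserts that it finds an improving cycle or chain whenever one exists. The same authors (2016b) then found a counterexample for chains and proved that pricing is NP-complete. What remains to be determined is how quickly the running time must grow with $K$. The best bound we know for arbitrary weights is $O^*(2^{K+o(K)})$, from the weighted $k$-path algorithm of Nederlof (2025).

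In this paper, we lower the base from 2 to 1.95 with a randomized algorithm. Its running time is polynomial in the bit length of the weights. This matters because pricing weights contain dual values, which can have many bits even when all transplants are valued equally.

Our algorithm takes as given the recent subexponential algorithm for the asymmetric TSP (Jabal Ameli et al. 2026; Wu, Reichman, and Itty 2026). Some input of this kind is to be expected. Our path algorithm itself solves the TSP in $O^*(1.95^n)$ time, and beating base 2 for that problem had been open since the 1960s.

## 2 Preliminaries

An exchange is a directed graph $G=(V,E)$ without loops or parallel edges. Each vertex is a patient-donor pair or an altruist, and altruists have no incoming edges. Paths and cycles never repeat a vertex. A cycle is *legal* if it has at most $L$ vertices. A *chain* is a path with at least one edge that starts at an altruist, and it is legal if it has at most $K$ vertices.

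Given edge weights $w_e$ and dual values $y_v$, the *price* of a cycle or chain $c$ is $\sum_{e\in c}w_e-\sum_{v\in c}y_v$. The pricing problem asks for a legal cycle or chain of positive price, if there is one. Give the edge $(u,v)$ the *reduced weight* $y_v-w_{(u,v)}$, increased by $y_u$ when $u$ is an altruist. The price of a cycle or chain is then minus its reduced weight.

All numbers are rationals written in binary, and $O^*$ hides factors polynomial in the input length. Logarithms are in base 2. Our algorithm uses three outside results.

**Color-coding** (Alon, Yuster, and Zwick 1995). A lightest path with exactly $\ell$ edges between two given vertices can be found in $O^*(2^{O(\ell)})$ time.

**Matrix multiplication** (Coppersmith and Winograd 1990). Two $n\times n$ matrices over $\mathbb F_2$ can be multiplied with $O(n^{2.38})$ operations.

**The TSP theorem** (Jabal Ameli et al. 2026, Theorem 1.2; independently, Wu, Reichman, and Itty 2026, Theorem 1.1). A minimum-weight Hamiltonian cycle in an $n$-vertex directed graph with integer weights can be found with constant probability in $O^*(2^{o(n)})$ time.

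Both proofs of the TSP theorem are preprints. They rest on the algorithms behind the refutation of the Exponential Time Hypothesis (OpenAI 2026; Claude 2026). We do not reprove the theorem, and we name it as a hypothesis wherever it is needed.

Section 3 reviews earlier approaches. Section 4 states our results and builds the tools, and Section 5 combines them.

## 3 Earlier Approaches to Pricing

### Polynomial-time pricing

The methods of Glorie et al. (2014) and Plaut et al. (2016a) adapt Bellman-Ford search. This suits cycles, because a negative closed walk contains a negative cycle that is no longer than the walk. A negative walk from an altruist, however, may owe its sign to a loop that is too long to be legal. Position-indexed formulations (Dickerson et al. 2016) avoid pricing chains by changing the integer program.

### Exponential-time pricing

Exact chain pricing is a weighted directed $k$-path problem. Algebraic methods solve the unweighted problem in $O^*(2^k)$ time (Williams 2009), but they handle weights at a cost proportional to their magnitude. Representative families (Fomin et al. 2016) handle large weights, and Nederlof (2025) brought their running time down to $O^*(2^{k+o(k)})$.

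The TSP theorem does not apply directly, since $|V|$ may be far larger than $k$. Ajaykrishnan et al. (2026) use the underlying counting algorithms to solve *undirected* $k$-path in time subexponential in $k$. They also show that a deterministic bound of this kind for directed graphs would imply $\mathsf{FPT}=\mathsf{W[1]}$.

## 4 Solving the Pricing Problem Faster

**Theorem 1.** *Assume the TSP theorem. There is a randomized $O^*(1.95^k)$-time algorithm that takes a directed graph with rational edge weights, distinct vertices $s,s'$, and an integer $k$. If there is an $s$–$s'$ path with exactly $k$ edges, it returns a lightest one with probability at least $2/3$. Anything it returns is an $s$–$s'$ path with $k$ edges.*

**Theorem 2.** *Assume the TSP theorem. For all caps $L$ and $K$, pricing has a randomized $O^*(1.95^K)$-time algorithm. Anything it returns is a legal cycle or chain of positive price. If one exists, it returns one with probability at least $2/3$.*

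*Proof of Theorem 2 from Theorem 1.* Use the reduced weights. For each vertex and each $j\le\min(L,|V|)$, the Bellman-Ford recurrence gives a lightest closed walk with $j$ edges through that vertex. If one of these walks is negative, decompose it into cycles and return a negative one. Otherwise no legal cycle is negative. In that case, apply Theorem 1 to every altruist, end vertex, and $1\le k<\min(K,|V|)$, and return any negative chain found. □

**Corollary 1.** *Assume the TSP theorem. The linear relaxation of the clearing problem, with one variable per legal cycle or chain, can be solved with probability at least $2/3$ in $O^*(1.95^K)$ time.*

*Proof.* The dual constraints say that $y\ge0$ and that no legal cycle or chain has positive price. Theorem 2 therefore gives a separation oracle. The ellipsoid method solves both programs with polynomially many oracle queries of polynomial bit length (Grötschel, Lovász, and Schrijver 1988). Repeat each query enough times for a union bound. □

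We turn to Theorem 1. A *container* is a set of vertices whose size is at most a constant times $k$. If a container includes the whole optimal path, the TSP theorem finds the path quickly. We therefore look for short lists of containers in which some member covers much of the path. If we find such a list, we branch on it. If we do not, the candidates for three parts of the path will be few enough to combine by matrix multiplication.

### Setup

Scale the weights to integers. Then replace the weight $w_i$ of edge $i$, for $0\le i<|E|$, by $2^{|E|}w_i+2^i$. This preserves strict comparisons between edge sets and removes all ties. Let $P$ be the lightest $k$-edge $s$–$s'$ path, which we assume exists, and let $S$ be its vertex set.

Fix
$$\beta=0.963,\qquad \lambda=0.9,\qquad x=1-2^{-\lambda},\qquad \alpha=-\log x<1.1075 .$$
Let $r\ge100$ be a sufficiently large integer constant, and put $\sigma=r^{-2}$. Constants hidden by $O(\cdot)$ are independent of $r$, while those hidden by $O^*$ may depend on it. We assume that $k$ is large in terms of $r$, since color-coding handles bounded $k$. "With high probability" means with probability $1-o(1)$ as $k\to\infty$, uniformly in $G$.

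Cut $P$ into consecutive *segments* $P_1,\dots,P_r$, whose lengths are prescribed and lie in $\{\lfloor k/r\rfloor,\lceil k/r\rceil\}$. Their endpoints are the *anchors*. We try all of the at most $|V|^{r-1}$ choices of anchors and analyze the correct one. The next two lemmas are proved in Appendix A.

**Lemma 1.** *Assume the TSP theorem and fix a constant $c$. Given a set $W\supseteq S$ with $|W|\le ck$, we can find $P$ with high probability in $O^*(2^{o(k)})$ time.*

**Lemma 2.** *In $O^*(2^{O(k\log r/r)})$ time we can build families $\mathcal F_1,\dots,\mathcal F_r$, each of size at most $N=2^{O(k\log r/r)}$. The members of $\mathcal F_a$ are paths with the same endpoints and length as $P_a$. With high probability, $P_a\in\mathcal F_a$ for every $a$.*

From now on we assume that this event holds.

### Linkages

Let $W$ be a vertex set that contains the anchors. An *excursion* is a path with at least one edge whose ends lie in $W$ and whose interior avoids $W$. Both $P$ and the members of each $\mathcal F_a$ are concatenations of excursions.

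A *linkage* $J$ is a set of excursions with distinct first vertices, distinct last vertices, and disjoint interiors. Write $\operatorname{int}(J)$ for the union of the interiors. The *type* of $J$ is $(A,A',p)$, where $A$ and $A'$ are its sets of first and last vertices and $p=|\operatorname{int}(J)|$. We write $t=|A|$ for the number of excursions.

For a type $\tau$, let $\mathcal F_a(\tau)$ consist of the linkages of type $\tau$ whose excursions all lie on a single path in $\mathcal F_a$. Each path contributes at most one linkage, so $|\mathcal F_a(\tau)|\le N$.

We handle connectivity with the rank-based approach of Bodlaender et al. (2015). A linkage defines a bijection $\pi_J:A\to A'$. Its *signature* is the vector $\chi(J)$ over $\mathbb F_2$, indexed by pairs $X\subseteq A$ and $X'\subseteq A'$, that has a 1 exactly where $\pi_J(X)=X'$.

Let $\mathcal J$ be a family of linkages of one type. Define $\operatorname{basis}(\mathcal J)$ to be the set of members whose signatures are not spanned by the signatures of lighter members. It has at most $4^t$ members and can be computed in $O^*(2^{O(t)}|\mathcal J|)$ time. Let $\mathcal J-Z$ denote the members of $\mathcal J$ whose interiors avoid $Z$.

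If $J$ is a set of excursions of $P$, put $B(J)=S\setminus(W\cup\operatorname{int}(J))$.

**Lemma 3.** *Let $J$ be a set of excursions of $P$, and let $\mathcal J\ni J$ be a family of linkages of its type. If $Z$ contains $B(J)$ and avoids $\operatorname{int}(J)$, then $J\in\operatorname{basis}(\mathcal J-Z)$.*

*Proof.* The case $t=0$ is trivial. Let $\nu:A'\to A$ send the last vertex of each excursion of $J$ to the first vertex of the next one along $P$, cyclically. Suppose that $J'\in\mathcal J-Z$ and that $\nu\pi_{J'}$ is a single cycle on $A$. The interior of $J'$ avoids $W\cup B(J)$, so replacing $J$ by $J'$ in $P$ gives an $s$–$s'$ path. It has $k$ edges, because both linkages have $p+t$ edges. Hence $J'$ is not lighter than $J$.

Fix $v\in A$ and define the linear functional $f(\chi)=\sum_{X\ni v}\chi[X,\nu^{-1}(X)]$. Modulo 2, $f(\chi(J'))$ counts the sets $X\ni v$ that are invariant under $\nu\pi_{J'}$. If this permutation has $j$ cycles, there are $2^{j-1}$ such sets. Thus $f$ is 1 on $\chi(J)$ and 0 on the signature of every lighter member of $\mathcal J-Z$. □

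### Fingerprints and short excursions

The next lemma is the standard fingerprint argument of the container method, which goes back to Kleitman and Winston (1982). For a multiset $\mathcal H$ of sets, let $\mathcal H[\varphi]$ consist of the members that contain $\varphi$. Given $\delta>0$ and $\mathcal H[\varphi]\neq\emptyset$, let $\Gamma(\varphi)$ be the set of vertices that lie in at least a $2^{-1/\delta}$ fraction of $\mathcal H[\varphi]$.

**Lemma 4.** *Suppose that $\mathcal H$ has at most $2^k$ members, each of size at most $ck$. Then $|\Gamma(\varphi)|\le2^{1/\delta}ck$. Every subset $Q$ of a member of $\mathcal H$ has a* fingerprint*: a set $\varphi\subseteq Q$ with $|\varphi|\le\delta k$ and $Q\subseteq\Gamma(\varphi)$.*

*Proof.* The size bound follows by double counting. Start from $\varphi=\emptyset$ and add a vertex of $Q\setminus\Gamma(\varphi)$ as long as there is one. Each addition shrinks $\mathcal H[\varphi]$ by a factor greater than $2^{1/\delta}$ and leaves it nonempty. There are therefore at most $\delta k$ additions. □

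Ajaykrishnan et al. (2026) showed that the short excursions of an undirected path can be captured cheaply. We need the following directed, weighted counterpart.

**Lemma 5.** *For all constants $c$ and $M$ there is a constant $c'$ with the following property. If $|W|\le ck$, then in $O^*(N2^{O(\sigma k)})$ time we can build a family $\mathcal S$ of at most $2^{\sigma k}$ sets, each of size at most $c'k$. With high probability, one of them contains the interior of every excursion of $P$ that has at most $M$ interior vertices.*

*Proof.* Fix $a$, and let $Q_a$ be the set of interior vertices of such excursions in $P_a$. Apply Lemma 4 to the vertex sets of the paths in $\mathcal F_a$, with a small constant $\delta$. Let $\varphi$ be a fingerprint of $Q_a$, and let $J$ be the set of excursions of $P$ that meet $\varphi$. Then $J$ has $t\le\delta k$ and $p\le M\delta k$.

For each type $\tau$ within these bounds, draw $\lceil k\delta^{-M\delta k}(1-\delta)^{-k}\rceil$ random sets $Z$. Each contains every vertex independently with probability $1-\delta$. For every $J'\in\operatorname{basis}(\mathcal F_a(\tau)-Z)$ and every $\varphi'\subseteq\operatorname{int}(J')$, output $\Gamma(\varphi')$.

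With high probability, some $Z$ drawn for the type of $J$ contains $B(J)$ and avoids $\operatorname{int}(J)$. By Lemma 3, we then output $\Gamma(\varphi)\supseteq Q_a$. The number of outputs is at most
$$k^{O(1)}\binom{\lceil ck\rceil}{\le\delta k}^{2}\,\delta^{-M\delta k}(1-\delta)^{-k}\,4^{\delta k}\,2^{M\delta k},$$
which is at most $2^{\sigma k/r}$ when $\delta$ is small enough. Let $\mathcal S$ consist of all unions of one output for each $a$. □

### Sampling a linkage with a container

An *entry* is a pair $(J',U)$, where $J'$ is a linkage and $U$ is a container with $\operatorname{int}(J')\subseteq U\subseteq V\setminus W$.

If $Z$ contains each vertex with probability $1-x$, Lemma 3 finds $J$ after about $2^{\alpha p+\lambda|B(J)|}$ draws. The next lemma pays the factor $2^\lambda$ only for those vertices of $B(J)$ that it also places in a container. Its counting step adapts the encoding arguments of Alweiss et al. (2021) and Park and Pham (2024).

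**Lemma 6.** *There are a constant $c_1$, depending only on $r$, and a randomized procedure with the following properties. It takes $W$, a family $\mathcal J$ of at most $N$ linkages of one type, and an integer $q\ge0$. It makes $\lfloor2^{\alpha p+\lambda q+2t+\sigma k}\rfloor$ trials. Each trial takes $O^*(N2^{O(t+\sigma k)})$ time and outputs at most one entry, whose container has size at most $c_1k$.*

*Suppose that $\mathcal J$ contains a set $J$ of excursions of $P$. Then for some $q\le|B(J)|$, with high probability a trial outputs an entry $(J,U)$ with $|U\cap B(J)|\ge q$.*

*Proof.* Define $\rho\in(0,1)$ by $(1-\rho)^2=2^{-\sigma/2}$. Put $\theta=(1-\rho)^{2k}$ and $c_1=1+8/\rho^4$. Let $R$ contain each vertex of $V\setminus W$ independently with probability $\rho$. For $Z\subseteq V\setminus W$, set
$$g_{J'}(Z)=\Pr_R\big[J'\in\operatorname{basis}(\mathcal J-(Z\setminus R))\big].$$

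A trial proceeds as follows.

1. Draw $Z\subseteq V\setminus W$, including each vertex independently with probability $1-x$, and draw $R$.
2. Choose $J'$ uniformly from $\operatorname{basis}(\mathcal J-(Z\setminus R))$. Stop if this basis is empty.
3. By fresh sampling, estimate $g_{J'}(Z)$ and $g_{J'}(Z\setminus\{u\})$ for all $u\in Z$. With $O^*(\theta^{-2})$ samples, all the estimates $\hat g$ are accurate to within $\rho\theta/8$ with probability at least $1/2$.
4. Let $U$ consist of $\operatorname{int}(J')$ and every $u\in Z$ with $\hat g(Z\setminus\{u\})\le(1-\rho/2)\hat g(Z)$. Output $(J',U)$ if $|U|\le c_1k$.

Write $g=g_J$ and $B=B(J)$. Call $Z$ *good* if $g(Z)\ge\theta$. Call $u\in Z$ *pivotal* if $g(Z\setminus\{u\})\le(1-\rho)g(Z)$, and let $q(Z)$ be the number of pivotal vertices in $B$.

**Claim:** For some $q\le|B|$, we have $\Pr[Z\text{ is good and }q(Z)=q]\ge x^p(1-x)^q/(k+1)$.

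*Proof:* For each $Y\subseteq V\setminus W$ that avoids $\operatorname{int}(J)$, choose $T\subseteq B\setminus Y$ to maximize $g(Y\cup T)(1-\rho)^{|T|}$, and put $Z=Y\cup T$.

Lemma 3 applies to $(Y\cup B)\setminus R$ whenever $R$ avoids $B$, so $g(Y\cup B)\ge(1-\rho)^k$. Comparing $T$ with $B\setminus Y$ therefore shows that $Z$ is good. Comparing $T$ with $T\setminus\{u\}$ shows that every $u\in T$ is pivotal for $Z$.

Under the distribution of step 1, $\Pr(Y)=\Pr(Z)\,(x/(1-x))^{|T|}$. The pair $(Z,T)$ determines $Y$. Summing over $Y$ gives
$$x^p\le\sum_{Z\text{ good}}\Pr(Z)\Big(1+\frac{x}{1-x}\Big)^{q(Z)}=\sum_{Z\text{ good}}\Pr(Z)\,(1-x)^{-q(Z)}.$$
Some value of $q(Z)$ accounts for at least a $1/(k+1)$ fraction of the last sum. ■

**Claim:** If $Z$ is good, at most $8k/\rho^4$ vertices $u\in Z$ satisfy $g(Z\setminus\{u\})\le(1-\rho/4)g(Z)$.

*Proof:* Suppose that there are $h$ such vertices, and let $X$ count those that lie in $R$. Let $\mathcal E$ be the event that defines $g(Z)$. Each such $u$ satisfies
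$$\Pr[u\in R\mid\mathcal E]=\rho\,g(Z\setminus\{u\})/g(Z)\le\rho-\rho^2/4 .$$
Jensen's inequality, the bound $\Pr[\mathcal E]\ge\theta$, and Hoeffding's lemma give
$$e^{\rho^4h/4}\le\mathbb E\big[e^{\rho^2(\rho h-X)}\mid\mathcal E\big]\le\theta^{-1}e^{\rho^4h/8}.$$
Hence $h\le8\ln(1/\theta)/\rho^4\le8k/\rho^4$. ■

Suppose that $Z$ is good, $J'=J$, and the estimates are accurate. Each error is then at most $\rho g(Z)/8$. So step 4 selects every pivotal vertex, and it selects only vertices counted by the second claim. The trial therefore outputs $(J,U)$ with $|U\cap B|\ge q(Z)$.

For the value $q$ from the first claim, a trial thus succeeds with probability at least $2^{-\alpha p-\lambda q}\,\theta\,4^{-t}/(2k+2)$. The trials are independent, and the expected number of successes is at least $2^{\sigma k/2}/(4k+4)$. □

### Combining three families

The last tool treats disjoint triples as triangles, in the manner of Nešetřil and Poljak (1985). It handles weights by the recursion of Czumaj and Lingas (2009). The proof is in Appendix A.

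**Lemma 7.** *Let $\mathcal J_1,\mathcal J_2,\mathcal J_3$ be families of linkages with $|\mathcal J_i|\le n_i\le2^k$, each of a single type. Suppose that the three types have pairwise disjoint sets of first vertices, pairwise disjoint sets of last vertices, and $t\le k$ excursions in total. Let $\mathcal T$ consist of the unions $J_1\cup J_2\cup J_3$ with $J_i\in\mathcal J_i$ and pairwise disjoint interiors. With high probability, we can compute $\operatorname{basis}(\mathcal T)$ in time*
$$O^*\Big(2^{O(t)}\max_{\{i,j,l\}=\{1,2,3\}}n_j\,n_l\,n_i^{0.38}\Big).$$

## 5 The Search Algorithm and Its Analysis

### The algorithm

The recursive procedure $\mathrm{Search}(W,m)$ takes a container $W$ and an integer $m\ge0$. A call is *valid* if $|S\setminus W|\le m$. The first call takes the set of anchors and $m=k$. At the end, we return the lightest $k$-edge $s$–$s'$ path found by any call.

To *offer* a nonempty family $\mathcal U$ of containers, put $\Delta=\lceil(\log|\mathcal U|+\sigma k)/\beta\rceil$. If $\Delta\le m$, call $\mathrm{Search}(W\cup U,m-\Delta)$ for every $U\in\mathcal U$. Since $\Delta\ge\sigma k$, the recursion has depth at most $1/\sigma$.

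Fix $\delta>0$ so that a set of at most $rc_1k$ vertices has at most $2^{\sigma k}$ subsets of size at most $6\delta k$. Call sets of size at most $6\delta k$ *small*. A *list* $\mathcal L$ is a multiset of entries, and $\mathcal L[\varphi]$ and $\Gamma(\varphi)$ refer to its containers. We say that $\varphi$ is *$h$-rare* in $\mathcal L$ if
$$|\mathcal L[\varphi]|\le|\mathcal L|\,2^{-\beta h+3\sigma k}.$$
Supersets of an $h$-rare set are also $h$-rare.

To *audit* $\mathcal L$, offer the family of its containers. Then, for each power of two $b$ with $1\le b\le|\mathcal L|$, offer
$$\mathcal U_b=\{\Gamma(\varphi):|\varphi|\le\delta k,\ |\mathcal L[\varphi]|\ge b\}.$$
We index each entry under every union of two small subsets of its container. Indexing and forming the offered families take $O^*(2^{2\sigma k}|\mathcal L|)$ time.

Suppose that $|W|\le ck$. Choose a constant $M\ge2/\sigma$ so large that there are at most $2^{\sigma k/2}$ sequences of $r$ types with $t\le k/M$ and $p\le k$ in each type. Call an excursion *long* if it has more than $M$ interior vertices. Let $J_a$ be the set of long excursions of $P_a$, and let $J=\bigcup_aJ_a$. Then $J$ has at most $k/M$ excursions.

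The call performs the five steps below. To *guess* is to loop over all possibilities, and all guessed integers lie in $\{0,\dots,k\}$.

1. Build the family $\mathcal S$ of Lemma 5 and offer it.

2. Guess the types $\tau_1,\dots,\tau_r$ of $J_1,\dots,J_r$. We require pairwise disjoint sets of first vertices, pairwise disjoint sets of last vertices, and at most $k/M$ excursions in total. For each $a$, guess $q$ and apply Lemma 6 to $\mathcal F_a(\tau_a)$. Audit the resulting list $\mathcal L_a$.

3. Guess a partition $I_1,I_2,I_3$ of $[r]=\{1,\dots,r\}$. For each $i$, start a list $\mathcal G_i$ with the single entry $(\emptyset,\emptyset)$. For each $a\in I_i$ in turn, guess $h$ and replace $\mathcal G_i$ by all entries $(J'\cup J'',U'\cup U'')$ such that
   - $(J',U')\in\mathcal G_i$,
   - $(J'',U'')\in\mathcal L_a[\varphi]$ for some small $\varphi\subseteq U'$ that is $h$-rare in $\mathcal L_a$, and
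   - $J'$ and $J''$ have disjoint interiors.

   Audit the three final lists.

4. Guess $h_1,h_2,h_3,h_{12},h_{13},h_{23}$ and enumerate all *keys*. A key is a triple of small sets $(\kappa_{12},\kappa_{13},\kappa_{23})$ satisfying two conditions, where $\kappa_i$ is the union of the two sets whose subscripts contain $i$:
   - for $j<l$, the set $\kappa_{jl}$ is $h_{jl}$-rare in $\mathcal G_j$;
   - for each $i$, the set $\kappa_i$ is $h_i$-rare in $\mathcal G_i$, and $\mathcal G_i[\kappa_i]\ne\emptyset$.

5. Draw $\lceil k\sigma^{-3\sigma k}(1-\sigma)^{-k}\rceil$ sets $Z$, each containing every vertex independently with probability $\sigma$. For each $Z$ and each key, apply Lemma 7 to the linkages in $\mathcal G_1[\kappa_1]$, $\mathcal G_2[\kappa_2]$, and $\mathcal G_3[\kappa_3]$ whose interiors avoid $Z$. For each linkage $J'$ returned and each $U\in\mathcal S$, run the algorithm of Lemma 1 on $W\cup U\cup\operatorname{int}(J')$.

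We abandon a sequence of guesses if one of its lists exceeds $2^k$ entries. We also abandon it if its running time, excluding recursive calls, exceeds a *budget* of $2^{\beta m+0.0003k}$ times a sufficiently large fixed polynomial in the input length.

By Lemmas 4–6, every offered container has size at most a constant times $k$, where the constant depends only on $c$ and $r$. The depth is bounded, so all the constants in the recursion depend only on $r$.

### Proof of Theorem 1

**Claim:** The total running time is $O^*(1.95^k)$.

*Proof:* In one call, the number of guess sequences and the number of offers are both at most $2^{\sigma k/2}k^{O(r)}\le2^{\sigma k}$. The calls made by one offer satisfy $|\mathcal U|\,2^{\beta(m-\Delta)}\le2^{\beta m-\sigma k}$. Hence the sum of $2^{\beta m}$ over the calls at any one depth is at most $2^{\beta k}$. Since $\sigma\le0.0001$, the total time is $O^*(2^{0.9634k})$, and $\log1.95>0.9634$. ■

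It remains to show that, with high probability, a valid call either makes another valid call or finds $P$. This suffices because the first call is valid, each call uses fresh randomness, and the depth is bounded.

Consider a valid call. If an offered set $U$ has $|U\cap(S\setminus W)|\ge\Delta$, then $\Delta\le m$ and the resulting call is valid. So we may assume that every offer satisfies
$$\log|\mathcal U|\ge\beta\,|U\cap(S\setminus W)|-\sigma k\qquad\text{for all }U\in\mathcal U.\tag{1}$$
We exhibit a sequence of guesses that stays within the budget and finds $P$. The bounds for each step will use only offers that have already been made.

**Claim:** Let $\mathcal L$ be an audited list, and let $Q\subseteq S$ lie inside one of its containers. Then $Q$ has a subset of size at most $\delta k$ that is $|Q|$-rare in $\mathcal L$.

*Proof:* Let $\varphi$ be a fingerprint of $Q$, and let $b$ be the power of two with $b\le|\mathcal L[\varphi]|<2b$. Each container has at most $2^{\sigma k}$ small subsets, so $|\mathcal U_b|\le2^{\sigma k}|\mathcal L|/b$. The family $\mathcal U_b$ includes $\Gamma(\varphi)\supseteq Q$, and $Q$ avoids $W$. So (1) gives $|\mathcal U_b|\ge2^{\beta|Q|-\sigma k}$. Together these bounds give $|\mathcal L[\varphi]|<2|\mathcal L|\,2^{-\beta|Q|+2\sigma k}$. ■

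We call this the *rarity claim*.

**Steps 1 and 2.** The set $B(J)$ consists of the interior vertices of the excursions of $P$ that are not long. With high probability, some member of $\mathcal S$ contains it. Then (1) gives $|B(J)|\le3\sigma k$.

Guess the true types and the values of $q$ supplied by Lemma 6. These values are at most $m$, and $p_a=|\operatorname{int}(J_a)|$ is at most $k/r$. Both steps therefore take $O^*(2^{\lambda m+O(k\log r/r)})$ time.

With high probability, each $\mathcal L_a$ contains an entry $(J_a,U_a)$ as in Lemma 6. Put
$$S_a=U_a\cap S,\qquad q_a=|S_a|-p_a,\qquad e_a=(\alpha-\beta)p_a-(\beta-\lambda)q_a .$$
The value of $q$ used for $\mathcal L_a$ is at most $q_a$, and $2t\le\sigma k$. Hence
$$\log|\mathcal L_a|\le\alpha p_a+\lambda q_a+2\sigma k=e_a+\beta|S_a|+2\sigma k.\tag{2}$$
Applying (1) to the containers of $\mathcal L_a$ gives $e_a\ge-3\sigma k$. It follows that $q_a$, $|S_a|$, and $|e_a|$ are all $O(k/r)$.

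For $I\subseteq[r]$, write $\bar I=[r]\setminus I$ and define
$$S(I)=\bigcup_{a\in I}S_a,\qquad\Phi(I)=\sum_{a\in I}e_a+\beta|S(I)| .$$

**Claim:** There is a partition $I_1,I_2,I_3$ such that, for each $i$,
$$T_i:=0.62\,\Phi(\bar I_i)+0.38\,\Phi([r])\le\beta m+O(k/\sqrt r).\tag{3}$$

*Proof:* Assign each index to one of the three parts uniformly and independently. Suppose that a vertex $u\in S([r])$ lies in exactly $D$ of the sets $S_a$. It is counted by at most one $p_a$, so it contributes at most $(\alpha-\beta)-(\beta-\lambda)(D-1)$ to $\sum_ae_a$. It lies in $S(\bar I_i)$ with probability $1-3^{-D}$. Each $e_a$ has coefficient $0.62\cdot\frac23+0.38=\frac{2.38}{3}$ in $\mathbb E[T_i]$. The contribution of $u$ to $\mathbb E[T_i]$ is therefore at most
$$\beta+\tfrac{2.38}{3}\big(0.1445-0.063(D-1)\big)-0.62\,\beta\,3^{-D}.$$
The middle term is always smaller than the subtracted term:

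| $D$ | Middle term | Subtracted term |
|---|---|---|
| 1 | $<0.115$ | $>0.199$ |
| 2 | $<0.065$ | $>0.066$ |
| 3 | $<0.015$ | $>0.022$ |
| $\ge4$ | $<0$ | $>0$ |

Since $S([r])\subseteq S\setminus W$, we get $\mathbb E[T_i]\le\beta m$. Moving one index changes $T_i$ by $O(k/r)$, so the Efron–Stein inequality gives variance $O(k^2/r)$. By Chebyshev's inequality, each $T_i$ exceeds its mean by more than two standard deviations with probability at most $1/4$. Some partition avoids all three of these events. ■

**Step 3.** Guess this partition. When index $a$ is added to a list built from the index set $I$, guess $h=|S(I)\cap S_a|$. The rarity claim gives a small subset of $S(I)\cap S_a$ that is $h$-rare in $\mathcal L_a$. By induction, the list for $I$ contains its *true entry* $(\bigcup_{a\in I}J_a,\bigcup_{a\in I}U_a)$.

Adding $a$ multiplies the size of the list by at most $|\mathcal L_a|\,2^{-\beta h+4\sigma k}$. By (2) and induction, the list for $I$ has size at most
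$$2^{\Phi(I)+6|I|\sigma k}.\tag{4}$$
The same expression bounds the number of pairs examined in forming it.

Because $e_a\ge-3\sigma k$, we have $\Phi(I)\le\Phi(I')+3r\sigma k$ whenever $I\subseteq I'$. Each index set in this step lies inside some $\bar I_i$, so $\Phi(I)\le T_i+3r\sigma k$. By (3), the lists have size at most $2^{\beta m+O(k/\sqrt r)}$, and the step takes $O^*(2^{\beta m+O(k/\sqrt r)})$ time.

**Step 4.** Guess $h_{jl}=|S(I_j)\cap S(I_l)|$ and $h_i=|S(I_i)\cap S(\bar I_i)|$. Apply the rarity claim to these six intersections, in $\mathcal G_j$ and $\mathcal G_i$ respectively. Let $\varphi$ be the union of the six subsets obtained, and put $\kappa_{jl}=\varphi\cap S(I_j)\cap S(I_l)$. These sets are small, and each $\kappa_{jl}$ and $\kappa_i$ contains the corresponding rare subset. Also, $\mathcal G_i[\kappa_i]$ contains the true entry of $\mathcal G_i$. So this triple is a key, which we call the *true key*.

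For any key, write $n_i=|\mathcal G_i[\kappa_i]|$. Rarity and (4) give
$$n_i\le2^{\Phi(I_i)-\beta h_i+O(k/r)}=2^{\Phi([r])-\Phi(\bar I_i)+O(k/r)}.\tag{5}$$

Now let $\{i,j,l\}=\{1,2,3\}$ with $j<l$. A key, together with one entry from $\mathcal G_j[\kappa_j]$ and one from $\mathcal G_l[\kappa_l]$, can be generated by the following choices:

- an entry of $\mathcal G_l$;
- small subsets $\kappa_{jl}$ and $\kappa_{il}$ of its container, with $\kappa_{jl}$ being $h_{jl}$-rare in $\mathcal G_j$;
- an entry of $\mathcal G_j[\kappa_{jl}]$;
- a small subset $\kappa_{ij}$ of that entry's container.

Here the subscripts are unordered. Counting the choices gives
$$\sum_{\text{keys}}n_jn_l\le|\mathcal G_j||\mathcal G_l|\,2^{-\beta h_{jl}+6\sigma k}\le2^{\Phi(\bar I_i)+O(k/r)}.\tag{6}$$
The algorithm enumerates the keys by making these same choices and testing each resulting triple. This takes $O^*(2^{T_i+O(k/r)})$ time.

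**Step 5.** For one set $Z$, Lemma 7 together with (5) and (6) bounds the total time over all keys by $O^*(\sum_i2^{T_i+O(k/r)})$. Each key yields at most $2^{\sigma k}$ linkages, and $|\mathcal S|\le2^{\sigma k}$. So the calls to Lemma 1 obey the same bound. There are $2^{O(k/r)}$ sets $Z$.

Thus every step takes $O^*(2^{\beta m+O(k/\sqrt r)})$ time, and every list has at most $2^{\beta m+O(k/\sqrt r)}$ entries. The constants in these exponents do not depend on $r$. For $r$ large enough, our sequence of guesses is therefore never abandoned.

Since $|B(J)|\le3\sigma k$, with high probability some $Z$ contains $B(J)$ and avoids $\operatorname{int}(J)$. For this $Z$ and the true key, the family $\mathcal T$ of Lemma 7 contains $J$. All its members have the type of $J$ and have interiors that avoid $Z$. By Lemma 3, $J\in\operatorname{basis}(\mathcal T)$.

Take $U\in\mathcal S$ with $U\supseteq B(J)$. Then $W\cup U\cup\operatorname{int}(J)$ contains $S$, and Lemma 1 finds $P$ with high probability. □

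## 6 Conclusions & Future Research

Given the TSP theorem, pricing with arbitrary rational weights takes randomized time $O^*(1.95^K)$. The same bound holds for the linear relaxation of the clearing problem, and the underlying algorithm finds a lightest directed $k$-path in $O^*(1.95^k)$ time.

We report no experiments. The polynomial factor has very high degree, and the containers grow rapidly with the depth of the recursion. The algorithm is therefore not a candidate for the small caps used in fielded exchanges.

It would be interesting to derandomize the algorithm, or to obtain a base below 2 from a TSP algorithm that is only moderately faster than $2^n$. The nearly tight case in our analysis is $D=2$, where a path vertex lies in the containers of exactly two segments. A better treatment of that case is the natural route to a smaller base.

## A Extra Proofs

*Proof of Lemma 1.* Let $h=|W|-k-1$, and stop if $h<0$. We build a TSP instance with at most $4|W|$ vertices.

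- Keep $s$ and $s'$. Replace every other $v\in W$ by three vertices $v^1,v^2,v^3$, and join $v^2$ in both directions to $v^1$ and to $v^3$.
- For each edge $(u,v)$ of $G[W]$ with $u\ne s'$ and $v\ne s$, add an edge $u^3\to v^1$ of the same weight. Here $s^3$ means $s$ and $(s')^1$ means $s'$.
- Add vertices $d_0,\dots,d_h$ and edges $s'\to d_0$ and $d_h\to s$. For every replaced vertex $v$ and every $1\le i\le h$, add edges $d_{i-1}\to v^3$ and $v^1\to d_i$.

All edges that do not come from $G$ have weight 0.

A Hamiltonian cycle traverses each triple either forward, as $v^1v^2v^3$, or backward. A forward triple is entered and left by edges that come from $G$. A backward triple lies between two of the vertices $d_i$. Each of $d_0,\dots,d_{h-1}$ is followed by a backward triple, so exactly $h$ triples are backward.

The remaining $k-1$ triples are forward and lie on the part of the cycle from $s$ to $s'$. They give a $k$-edge path of the same weight as the cycle. Conversely, any such path extends to a Hamiltonian cycle by traversing the unused triples backward.

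Add a constant to all weights to make them nonnegative. Apply the TSP theorem $k$ times and keep the lightest cycle found. □

*Proof of Lemma 2.* Fix $a$. Delete all anchors except the two ends of $P_a$, and keep each non-anchor vertex independently with probability $1/r$. Use color-coding to find the lightest path with the endpoints and length of $P_a$, and add it to $\mathcal F_a$ if it exists.

With probability at least $\mu=r^{-k/r}(1-1/r)^k$, we keep the interior of $P_a$ and delete every vertex of $S$ outside $P_a$. In that case we find $P_a$, since a lighter path could replace it in $P$. Repeat the experiment $N=\lceil k/\mu\rceil=2^{O(k\log r/r)}$ times. □

*Proof of Lemma 7.* We find the members of the basis in order of weight. The next member is the lightest one whose signature lies outside the span of those already found. Take a basis of the linear functionals that vanish on this span. For each such functional $f$, find the lightest $J\in\mathcal T$ with $f(\chi(J))=1$. The lightest of these answers is the next member. In all, we solve $2^{O(t)}$ problems of this kind.

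We may assume that $|\mathcal J_i|=n_i$ and that $n=n_1\ge1$ is the smallest of the three sizes. Split $\mathcal J_2$ and $\mathcal J_3$ into parts of size at most $n$. There are at most $4n_2n_3/n^2$ pairs of parts. It therefore suffices to handle three families of size at most $n$ in $O^*(2^{O(t)}n^{2.38})$ time.

We first test whether any solution exists. Give each linkage an independent random bit $\xi$, and evaluate
$$\sum\xi(J_1)\,\xi(J_2)\,\xi(J_3)\,f\big(\chi(J_1\cup J_2\cup J_3)\big)$$
over $\mathbb F_2$, where the sum ranges over triples with pairwise disjoint interiors. This trilinear polynomial is nonzero exactly when a solution exists. In that case it evaluates to 1 with probability at least $1/8$.

Each coordinate of $\chi(J_1\cup J_2\cup J_3)$ is a product of one coordinate from each $\chi(J_i)$, and disjointness is a pairwise condition. The sum therefore splits into at most $4^t$ traces of products of three matrices. It can be evaluated in $O^*(4^tn^{2.38})$ time. We make $2^{O(k)}$ tests in all, so with $O(k)$ repetitions each, all tests are correct with high probability.

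To find the lightest solution, sort each family by weight and cut it into 32 consecutive blocks of size at most $\lceil n/32\rceil$. Test every triple of blocks. The triples of block indices fall into at most $3\cdot32^2$ diagonals of the form $\{(i+d,j+d,l+d)\}_d$. On each diagonal, only the first triple that contains a solution can contain the lightest one. Recurse on those triples, using exhaustive search when the families have constant size. Since $3\cdot32^2<32^{2.38}$, the total time is $O^*(2^{O(t)}n^{2.38})$. □
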